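# Minimax inequalities in G-convex spaces compact modulo a group

Claude

*Autonomous unpublished manuscript*

We extend Balaj's three-function minimax inequality to pairs of G-convex spaces neither of which need be compact. It suffices that a discrete group acts compatibly with the convex structures, leaves the two outer functions invariant, acts properly and cocompactly on one space, and has a finite subgroup whose normaliser has nonzero Euler characteristic. Among the groups admitting such an action, the last condition is also necessary for the theorem to hold. One semicontinuity hypothesis is weakened as well. Applications concern Hadamard spaces and invariant systems of inequalities.

## 1. Introduction and Preliminaries

Fan [6] extended Sion's minimax theorem to two functions, Granas and Liu [7] treated three functions, and Park [11] passed to G-convex spaces. Balaj [1, Theorem 5] combined these results as follows. The terminology is explained below.

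**Theorem 1.** *Let $(X,D_1;\Gamma_1)$ and $(Y,D_2;\Gamma_2)$ be compact G-convex spaces. Consider $f:D_1\times Y\to\overline{\mathbb R}$, $g:X\times Y\to\overline{\mathbb R}$ and $h:X\times D_2\to\overline{\mathbb R}$. If $g$ is G-$f$-quasiconcave on $X$ and G-$h$-quasiconvex on $Y$, $f$ is transfer lower semicontinuous on $Y$, and $h$ is transfer upper semicontinuous on $X$, then*
$$\inf_{y\in Y}\sup_{u\in D_1}f(u,y)\le\sup_{x\in X}\inf_{v\in D_2}h(x,v).\tag{1}$$

Coincidence theorems such as those of Park and Kim [13] yield versions with only one compact space, or with a coercivity condition relative to a compact set. In a direction that we do not pursue, Park [12] replaced G-convexity by the partial KKM principle. For Sion's one-function theorem in Hadamard spaces see Kohsaka [8].

We ask whether compactness of an orbit space is enough when the functions have symmetries. The translation invariant function $x-y$ on $\mathbb R\times\mathbb R$ shows that it is not always enough. Theorems 6 and 8 determine, for proper actions of discrete groups, exactly when it is. For the trivial group, Theorem 6 contains [1, Theorems 5 and 7], with a weaker semicontinuity hypothesis. For infinite groups it gives inequalities without compactness or coercivity. For example, Fan's inequality holds on hyperbolic $n$-space, for all pairs of functions that satisfy his hypotheses and are invariant under a given torsion-free cocompact lattice, if and only if $n$ is even.

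The fixed point arguments adapt known methods. The trace computation in Lemma 5 goes back to Stallings [14]; see also Lück and Rosenberg [9] and Berrick, Chatterji and Mislin [2]. Lemma 7 removes fixed points one orbit type at a time, as Wilczyński [17] and Weber [16] do on manifolds. The labelling of a barycentric subdivision in Theorem 6 is modelled on Dowker [5].

We now fix the terminology. For a nonempty set $S$, let $\langle S\rangle$ be the family of its nonempty finite subsets. Let $\Delta(S)$ be the set of finitely supported probability vectors on $S$, regarded as a simplicial complex with the weak topology. We put $d(t,t')=\sum_{s}|t_s-t'_s|$ and write $\operatorname{sd}$ for barycentric subdivision.

Let $X$ be a topological space, $D$ a nonempty set, and $\Gamma(J)\subset X$ for $J\in\langle D\rangle$. The triple $(X,D;\Gamma)$ is a *G-convex space* if for each $A\in\langle D\rangle$ there is a continuous $\Phi_A:\Delta(A)\to X$ such that
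$$\Phi_A(\Delta(J))\subset\Gamma(J)\quad\text{for all }J\in\langle A\rangle.\tag{2}$$

Throughout, $\Lambda$ is a discrete group, acting on spaces by homeomorphisms. Stabilisers are written $\Lambda_z$, fixed sets $X^H$, and normalisers $N(H)$. Suppose that $\Lambda$ acts on $X$ and on $D$. We call $(X,D;\Gamma)$ *$\Lambda$-convex* if, for each nonempty union $A\subset D$ of finitely many orbits, there is an equivariant continuous $\Phi_A$ satisfying (2). Such a space is G-convex, and for trivial $\Lambda$ the two notions coincide.

A space $Y$ is *compact modulo $\Lambda$* if there are a compact set $C$ and an open set $O\supset C$ such that $\Lambda C=Y$ and $\{\gamma:\gamma O\cap O\ne\emptyset\}$ is finite. For locally compact Hausdorff spaces this means that the action is proper and cocompact. For trivial $\Lambda$ it means that $Y$ is compact. No separation axiom is assumed.

Let $f,g,h$ have the domains given in Theorem 1. We call $f$ *invariant* if $f(\gamma u,\gamma y)=f(u,y)$ identically, and similarly for $h$. The function $g$ is *G-$f$-quasiconcave on $X$*, respectively *G-$h$-quasiconvex on $Y$*, if
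$$g(x,y)\ge\min_{u\in J}f(u,y)\qquad(J\in\langle D_1\rangle,\ x\in\Gamma_1(J),\ y\in Y),$$
respectively
$$g(x,y)\le\max_{v\in L}h(x,v)\qquad(L\in\langle D_2\rangle,\ y\in\Gamma_2(L),\ x\in X).$$

The function $h$ is *transfer upper semicontinuous on $X$* if, whenever $h(x,v)<\lambda\in\mathbb R$, there are a neighbourhood $V$ of $x$ and $v'\in D_2$ with $h(\cdot,v')<\lambda$ on $V$. We call $h$ *finitely transfer upper semicontinuous on $X$* if, whenever $h(x,v)<\lambda\in\mathbb R$, there is a neighbourhood $V$ of $x$ such that
$$\text{for each }Z\in\langle V\rangle\text{ there is }v'\in D_2\text{ with }h(\cdot,v')<\lambda\text{ on }Z.\tag{3}$$
The lower notions are obtained by reversing the inequalities.

**Remark 1.** The second notion is strictly weaker than the first. On $[0,1]^2$, the indicator function of $\{(x,v):x-v\in\mathbb Q\}$ has the second property but not the first.

Finally we recall the Euler characteristic of a group $N$ (see [3, Chapter IX] and [14]). Let $\varphi$ be an endomorphism of a finitely generated projective $\mathbb QN$-module. Extend it by zero to a finitely generated free module, and let $\operatorname{tr}\varphi$ be the sum of the coefficients of $1\in N$ in the diagonal entries of its matrix. This trace is well defined and additive, and $\operatorname{tr}(\alpha\beta)=\operatorname{tr}(\beta\alpha)$. Hence, for chain maps of finite complexes of such modules, the number
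$$\mathcal L(\varphi)=\sum_i(-1)^i\operatorname{tr}\varphi_i$$
is a chain homotopy invariant, and $\mathcal L(\alpha\beta)=\mathcal L(\beta\alpha)$.

The group $N$ is *of type FP over $\mathbb Q$* if the trivial module $\mathbb Q$ has a finite resolution $P_*$ by such modules. Then $\chi(N)=\mathcal L(\mathrm{id}_{P_*})$. For finite $N$ this is $1/|N|$. For the fundamental group of a finite aspherical complex it is the usual Euler characteristic of the complex. Our condition on $\Lambda$ is:

$(*)$ *for some finite subgroup $H$ of $\Lambda$, the group $N(H)$ is of type FP over $\mathbb Q$ and $\chi(N(H))\ne0$.*

It holds whenever $\chi(\Lambda)$ is defined and nonzero, in particular for the trivial group. For torsion-free groups it says exactly that $\chi(\Lambda)$ is defined and nonzero.

## 2. Main results

We begin with two known lemmas. For the first, see [4, Section II.1].

**Lemma 2.** *Let $\Lambda$ act simplicially on a complex $L$.*

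(a) *If the open star of a simplex of $\operatorname{sd}L$ meets its translate by $\gamma$, then $\gamma$ fixes that simplex pointwise. Fixed sets of subgroups are subcomplexes of $\operatorname{sd}L$. The space $L/\Lambda$ is a CW complex, hence paracompact.*

(b) *Invariant subcomplexes of $\operatorname{sd}L$ have the equivariant homotopy extension property.*

(c) *Let $L$ be locally finite with finitely many orbits of simplices, and let $m\ge1$. Every equivariant continuous $T:L\to L$ has, for all large $n$, an equivariant simplicial approximation $\operatorname{sd}^nL\to\operatorname{sd}^mL$. This is equivariantly homotopic to $T$.*

For (c), make the usual choice of an image vertex for one vertex in each orbit. By (a), the choice extends equivariantly.

If $T'$ is a simplicial map from a subdivision of a subcomplex of $M$ into $M$, we write $c(\sigma)$ for the coefficient of the oriented simplex $\sigma$ of $M$ in the image under $T'$ of its subdivision. The next lemma consists of the trace formula for the fixed point index [10] and Hopf's extension theorem.

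**Lemma 3.** *Let $\tau$ be a triangulated simplex of positive dimension, and let $Q$ be a compact convex set of the same dimension in its relative interior. Let $T:Q\to\tau$ be continuous, with no fixed point on $\partial Q$. For every sufficiently fine iterated barycentric subdivision $M$ of the triangulation, and every simplicial approximation of $T$ with values in $M$,*
$$\sum_{\sigma\in M,\ \sigma\subset Q}(-1)^{\dim\sigma}c(\sigma)=\deg(\mathrm{id}-T,\operatorname{int}Q,0).$$
*If this degree is zero, then $(T-\mathrm{id})|_{\partial Q}$ extends to a nowhere vanishing continuous vector field on $Q$, parallel to $\tau$.*

Put $E=\Delta(\Lambda\times\mathbb N)$, where $\Lambda$ acts on the first factor by left translation. Every point of $E$ has finite stabiliser, and $E^H$ is nonempty and convex for each finite subgroup $H$.

An invariant subcomplex of $E$ is *$\Lambda$-finite* if it has finitely many orbits of simplices. It is then locally finite, metrised by $d$, and compact modulo $\Lambda$. Consequently, a positive continuous invariant function on a closed invariant subset of it has a positive lower bound. Likewise, equivariant continuous maps between such complexes are uniformly continuous. A *cocompact map* is an equivariant continuous map $T:E\to E$ with values in a $\Lambda$-finite subcomplex.

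The following lemma takes the place of the selection theorem used in [1].

**Lemma 4.** *Let $Y$ be compact modulo $\Lambda$. Let $(U_u)_{u\in D}$ be an open cover of $Y$, indexed by a $\Lambda$-set, with $\gamma U_u=U_{\gamma u}$. There are a $\Lambda$-finite complex $K\subset E$ and an equivariant map $\omega:\Lambda\times\mathbb N\to D$, whose image consists of finitely many orbits, with the following property. For every nonempty $\Lambda$-set $B$ and equivariant continuous $\Psi:\Delta(B)\to Y$, there is an equivariant continuous $p:\Delta(B)\to K$ such that*
$$\Psi(s)\in U_{\omega(a)}\quad\text{for all }s\in\Delta(B),\ a\in\operatorname{supp}p(s).$$

**Proof:** Take $C$ and $O$ as in the definition, and cover $C$ by $U_{u_1},\dots,U_{u_k}$. Put $\omega(\gamma,i)=\gamma u_{\min(i,k)}$. The sets $O_{(\gamma,i)}=\gamma(O\cap U_{u_i})$, $i\le k$, cover $Y$. Let $K\subset E$ be their nerve. Each simplex of $K$ has a translate containing a vertex $(1,i)$, and all vertices $(\gamma,j)$ of that translate satisfy $\gamma O\cap O\neq\emptyset$. Thus $K$ is $\Lambda$-finite.

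Points of $Y$ have finite stabilisers, so the same is true in $\Delta(B)$. For $s\in\Delta(B)$ choose $a(s)$ with $\Psi(s)\in O_{a(s)}$, and let $b_s\in E$ be the barycentre of $\Lambda_sa(s)$. By Lemma 2(a), $s$ has a $\Lambda_s$-invariant open neighbourhood $W_s$ such that $\gamma W_s\cap W_s=\emptyset$ for $\gamma\notin\Lambda_s$. After shrinking it we have $\Psi(W_s)\subset O_a$ for all $a\in\Lambda_sa(s)$. Define $p_s$ on $\Lambda W_s$ by giving it the value $\gamma b_s$ on $\gamma W_s$.

Since $\Delta(B)/\Lambda$ is paracompact, there is a locally finite partition of unity $(\rho_s)$ by invariant functions, subordinate to $(\Lambda W_s)$. The map $p=\sum_s\rho_sp_s$ is equivariant and continuous. If $a\in\operatorname{supp}p(s)$, then $\Psi(s)\in O_a\subset U_{\omega(a)}$. In particular $p(s)\in K$. ∎

**Lemma 5.** *Let $T$ be a cocompact map with values in the $\Lambda$-finite complex $K$. Let $H$ be a finite subgroup and $N=N(H)$. Then $N$ is of type FP over $\mathbb Q$.*

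*Let $M$ be the triangulation of $K^H$ induced by $\operatorname{sd}^mK$, where $m\ge2$. Compute $c(\sigma)$ from an $N$-equivariant simplicial approximation $T'$ of $T|_{K^H}$ with values in $M$. Then*
$$\chi(N)=\sum_{\sigma}\frac{(-1)^{\dim\sigma}c(\sigma)}{|N_\sigma|},\tag{4}$$
*where $\sigma$ runs through representatives of the $N$-orbits of simplices of $M$. Each $\sigma$ with $c(\sigma)\ne0$ contains a point $z$ with $d(z,Tz)\le\operatorname{mesh}M$. In particular, $T$ has a fixed point if $\chi(N)\neq0$.*

**Proof:** A simplex of $M$ has the form $\gamma\sigma$, where $\sigma$ belongs to a finite list of simplices of $\operatorname{sd}^mK$ and $\gamma^{-1}H\gamma\subset\Lambda_\sigma$. There are finitely many possibilities for $\gamma^{-1}H\gamma$, and this subgroup determines the coset $N\gamma$. Hence $M$ has finitely many $N$-orbits of simplices.

Use rational coefficients. The simplicial chain complex $C_*(M)$ and the singular chain complexes $S_*(K^H)$ and $S_*(E^H)$ consist of permutation modules with finite stabilisers. They are therefore projective over $\mathbb QN$. The canonical map $C_*(M)\to S_*(K^H)$ is a homology isomorphism, hence an equivariant chain homotopy equivalence. Since $E^H$ is convex, $S_*(E^H)$ is a projective resolution of $\mathbb Q$.

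The inclusion $K^H\subset E^H$ and the map $T:E^H\to K^H$ thus give augmentation preserving chain maps
$$\alpha:C_*(M)\to S_*(E^H),\qquad\beta:S_*(E^H)\to C_*(M).$$
By the comparison theorem for resolutions, $\alpha\beta\simeq\mathrm{id}$. So $\operatorname{Ext}^*_{\mathbb QN}(\mathbb Q,-)$ is a natural retract of the cohomology of $\operatorname{Hom}_{\mathbb QN}(C_*(M),-)$. It therefore commutes with direct limits and vanishes in high degrees. These two properties imply that $N$ is of type FP over $\mathbb Q$ [3, VIII.4 and VIII.6].

Replace $S_*(E^H)$ by a homotopy equivalent finite resolution by finitely generated projectives. Then
$$\chi(N)=\mathcal L(\alpha\beta)=\mathcal L(\beta\alpha).$$
The map $\beta\alpha$ represents $T|_{K^H}$, so it is equivariantly chain homotopic to subdivision followed by $T'$. The summand of $C_*(M)$ generated by $\sigma$ is isomorphic to $\mathbb QNe$, where $e=|N_\sigma|^{-1}\sum_{\gamma\in N_\sigma}\gamma$. Its contribution to the trace is $c(\sigma)/|N_\sigma|$. This proves (4).

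If $c(\sigma)\ne0$, then $T'z$ is interior to $\sigma$ for some $z\in\sigma$. The smallest simplex of $M$ containing $Tz$ contains $T'z$, hence $\sigma$, hence $z$. So $d(z,Tz)\le\operatorname{mesh}M$.

If $T$ has no fixed point, then $d(z,Tz)$ has a positive lower bound on $K$. For large $m$ all the $c(\sigma)$ vanish, and $\chi(N)=0$. ∎

We can now prove our main result.

**Theorem 6.** *Let $\Lambda$ satisfy $(*)$. Let $(X,D_1;\Gamma_1)$ and $(Y,D_2;\Gamma_2)$ be $\Lambda$-convex spaces, with $Y$ compact modulo $\Lambda$. Let $f:D_1\times Y\to\overline{\mathbb R}$ and $h:X\times D_2\to\overline{\mathbb R}$ be invariant, and let $g:X\times Y\to\overline{\mathbb R}$. Assume that:*

(i) *$g$ is G-$f$-quasiconcave on $X$;*

(ii) *$g$ is G-$h$-quasiconvex on $Y$;*

(iii) *$f$ is transfer lower semicontinuous on $Y$;*

(iv) *$h$ is finitely transfer upper semicontinuous on $X$.*

*Then inequality* (1) *holds.*

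**Proof:** Otherwise there is a real $\lambda$ with
$$\sup_x\inf_vh(x,v)<\lambda<\inf_y\sup_uf(u,y).$$
By (iii), the sets $U_u=\operatorname{int}\{y:f(u,y)>\lambda\}$ cover $Y$. By invariance, $\gamma U_u=U_{\gamma u}$. Take $K$ and $\omega$ from Lemma 4, and let $A$ be the image of $\omega$. Composing the affine extension $E\to\Delta(A)$ of $\omega$ with $\Phi_A$ gives an equivariant continuous map $\Phi:E\to X$ such that
$$\Phi(t)\in\Gamma_1(\omega(\operatorname{supp}t))\quad(t\in E).$$

By (iv), the open sets $V$ satisfying (3) cover $X$, and their family is invariant. Since $K$ is $\Lambda$-finite, there is $m$ such that $\Phi$ maps each simplex of $\operatorname{sd}^mK$ into one of these sets. For one simplex $\sigma$ in each orbit of simplices of $\operatorname{sd}^mK$, choose $v_\sigma\in D_2$ such that
$$h(\Phi(z),v_\sigma)<\lambda\quad\text{for every vertex }z\text{ of }\sigma.\tag{5}$$
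By invariance, (5) also holds with any element of the finite set $\Lambda_\sigma v_\sigma$ in place of $v_\sigma$.

Let $B$ be the union of the orbits of these finitely many points $v_\sigma$. For representatives $\sigma$ of the remaining orbits of simplices of $\operatorname{sd}^mE$, choose $v_\sigma\in B$ arbitrarily. Send the barycentre of each representative $\sigma$ to the barycentre of $\Lambda_\sigma v_\sigma$ in $\Delta(B)$. Extend equivariantly, and then affinely on the simplices of $\operatorname{sd}^{m+1}E$. This defines an equivariant continuous map $q:E\to\Delta(B)$.

Let $\Psi:\Delta(B)\to Y$ be given by the $\Lambda$-convexity of $Y$, and let $p:\Delta(B)\to K$ be given by Lemma 4. Then $p\circ q$ is a cocompact map. By $(*)$ and Lemma 5, it has a fixed point $t$, which lies in $K$.

Write $t$ as a convex combination, with positive weights, of the barycentres of simplices $\sigma_0\subset\dots\subset\sigma_r$ of $\operatorname{sd}^mK$. Let $z$ be a vertex of $\sigma_0$, and put
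$$J=\omega(\operatorname{supp}z),\qquad L=\operatorname{supp}q(t),\qquad x=\Phi(z),\qquad y=\Psi(q(t)).$$
Then $x\in\Gamma_1(J)$ and $y\in\Gamma_2(L)$. As $z$ is a vertex of every $\sigma_i$, (5) gives $h(x,v)<\lambda$ for $v\in L$. As $\operatorname{supp}z\subset\operatorname{supp}t=\operatorname{supp}p(q(t))$, Lemma 4 gives $f(u,y)>\lambda$ for $u\in J$. Now (i) and (ii) yield
$$\lambda<\min_{u\in J}f(u,y)\le g(x,y)\le\max_{v\in L}h(x,v)<\lambda,$$
which is impossible. ∎

**Remark 2.** Exchange the spaces and replace $(f,g,h)$ by $(-h,-g,-f)$. This gives the version in which $X$ is compact modulo $\Lambda$, $h$ is transfer upper semicontinuous, and $f$ is only finitely transfer lower semicontinuous. For trivial $\Lambda$, the two versions contain [1, Theorems 5 and 7].

**Remark 3.** Three natural relaxations of Theorem 6 are false.

(a) *Properness cannot be omitted.* The free group of rank two has $\chi=-1$. It acts on $X=Y=\mathbb R$, with compact quotient, through an epimorphism onto $\mathbb Z$. Take $f=g=h=x-y$.

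(b) *Equivariance of the maps $\Phi_A$ cannot be replaced by equivariance of $\Gamma$.* Let $\Lambda$ be the fundamental group of a closed hyperbolic surface. Let $Y=D_1=D_2$ be the hyperbolic plane, with distance $\varrho$ and with closed convex hulls as $\Gamma_2$. Let $\pi:X\to Y$ be the unit tangent bundle, and put $\Gamma_1(J)=\pi^{-1}\Gamma_2(J)$. Since $\pi$ has a continuous section, $X$ is G-convex. The invariant functions
$$f(u,y)=1-\varrho(u,y),\qquad g(x,y)=1-\varrho(\pi x,y),\qquad h(x,v)=\varrho(\exp x,v)$$
satisfy (i)–(iv), by convexity of the distance and the triangle inequality. But (1) would read $1\le0$.

(c) *Finite transfer semicontinuity cannot be allowed on both sides, even for trivial $\Lambda$.* Put $a(0)=0$ and $a(t)=1/t$ for $t>0$. On $[0,1]^2$ take $f=g=h=\operatorname{sgn}(a(x)-a(y))$. Here (1) would read $1\le-1$.

The necessity of $(*)$ rests on the following converse of Lemma 5.

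**Lemma 7.** *Suppose that a cocompact map exists and that $\chi(N(H))=0$ for every finite subgroup $H$. Then some cocompact map has no fixed point.*

**Proof:** Every finite subgroup fixes a point of $E$, and hence a point of a $\Lambda$-finite complex containing the image of the given map. So there are finitely many conjugacy classes of finite subgroups. Choose representatives $H_1,\dots,H_r$ with nonincreasing orders, and put
$$E_0=\emptyset,\qquad E_j=\bigcup_{i\le j}\Lambda E^{H_i}.$$
These are invariant subcomplexes of $\operatorname{sd}E$, and $E_r=E$.

Suppose that a cocompact map $T$, with values in a $\Lambda$-finite complex $K$, has no fixed point in $E_{j-1}$. It suffices to construct one with no fixed point in $E_j$. Write $H=H_j$ and $N=N(H)$. Points of $E^H\setminus E_{j-1}$ have stabiliser exactly $H$, and all points of $E_j$ have stabilisers of order at least $|H|$.

*Step 1: isolating the fixed points.* Choose $m\ge1$ so that the mesh of $\operatorname{sd}^mK$ is smaller than a positive lower bound for $d(z,Tz)$ on $K\cap E_{j-1}$. An equivariant simplicial approximation $T':\operatorname{sd}^nK\to\operatorname{sd}^mK$ of $T$ then has no fixed point in $K\cap E_{j-1}$. Take $n$ so large that every affine map from a simplex of $\operatorname{sd}^mK$ onto a simplex of $\operatorname{sd}^nK$ is a contraction.

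Let $z$ be a fixed point of $T'$, interior to $\sigma'\in\operatorname{sd}^nK$ and to $\sigma\in\operatorname{sd}^mK$. Then $\sigma'\subset\sigma$ and $T'\sigma'=\sigma$. So $T'|_{\sigma'}$ is an affine bijection whose inverse is a contraction, and $z$ is its only fixed point. Thus $T'$ has finitely many orbits of fixed points. By Lemma 2(b), it extends to an equivariant map $E\to K$, which we again call $T$.

*Step 2: moving the fixed points into one maximal simplex and its translates.* If $T$ has no fixed point in $E_j$, we are done. Otherwise let $a_1,\dots,a_k\in E^H$ represent the distinct orbits of its fixed points in $E_j$, and let $Z$ be their convex hull.

Since $K$ is locally finite, there are an open neighbourhood $W$ of $Z$ in $E$ and a finite $H$-invariant set $F_0\subset\Lambda\times\mathbb N$ such that $T(W)\subset\Delta(F_0)$. In particular $Z\subset\Delta(F_0)$. Choose $l$ such that $\Lambda\times\{l\}$ contains no vertex of $K$ and no point of $F_0$. Put
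$$F=F_0\cup(H\times\{l\}),\qquad K'=K\cup\Lambda\Delta(F),\qquad\tau=\Delta(F)^H.$$
Then $K'$ is $\Lambda$-finite, and $\Delta(F)$ is a maximal simplex of $K'$ with stabiliser $H$. Let $b$ be its barycentre. The set $\tau$ is a simplex of positive dimension. Its relative interior consists exactly of the points of $E_j$ with support $F$, and is open in $K'\cap E_j$.

Write $\delta(z)=\min_id(z,a_i)$. Choose $\eta>0$ so small that distinct points of $\Lambda\{a_1,\dots,a_k\}$ are more than $3\eta$ apart, and that $W$ contains both
$$B_0=\{z\in K':\delta(z)\le\eta\}\quad\text{and}\quad\{z\in\tau:d(z,Z)\le\eta\}.$$
Let $\mu(z)$ be the mass of $z$ on $(\Lambda\setminus H)\times\{l\}$. For $0<\varepsilon<1$ put $\kappa=\varepsilon/(4|F|)$ and
$$w(z)=\varepsilon\bigl(1-\delta(z)/\eta\bigr)\max\{0,1-\mu(z)/\kappa\}\qquad(z\in B_0).$$
Define
$$T_\varepsilon(\gamma z)=\gamma\bigl((1-w(z))Tz+w(z)b\bigr)\qquad(z\in B_0,\ \gamma\in\Lambda),$$
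and let $T_\varepsilon=T$ elsewhere on $K'$. This is an equivariant continuous self-map of $K'$, within $2\varepsilon$ of $T|_{K'}$ and equivariantly homotopic to it. Extend it to a map $E\to K'$ by Lemma 2(b).

The function $d(z,Tz)$ has a positive lower bound on the points of $K'\cap E_j$ at distance at least $\eta/2$ from $\Lambda\{a_1,\dots,a_k\}$. Fix $\varepsilon$ so that $2\varepsilon$ is smaller than this bound. Every fixed point of $T_\varepsilon$ in $E_j$ then has a translate $z$ with $\delta(z)<\eta/2$.

Such a point satisfies $z=T_\varepsilon z\in\Delta(F)$. Hence $\mu(z)=0$ and $w(z)>\varepsilon/2$, so that $z_a>2\kappa$ for all $a\in F$. Thus $z$ lies in the interior, relative to $\tau$, of the compact convex set
$$Q=\{z\in\tau:\ d(z,Z)\le\eta,\ z_a\ge\kappa\text{ for all }a\in F\}.$$
If there is no such fixed point, we are done. We may therefore assume that $\operatorname{int}Q\neq\emptyset$.

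We also have $T_\varepsilon(Q)\subset\tau$. Indeed $T(Q)\subset\Delta(F_0)$. If $z\in Q\cap\gamma B_0$ with $\gamma\notin H$, then $\mu(\gamma^{-1}z)\ge\kappa$, so $T_\varepsilon z=Tz$. Hence $T_\varepsilon z\in\Delta(F)$ for every $z\in Q$, and this point is fixed by $H$.

*Step 3: cancelling the fixed points.* The fixed points of $T_\varepsilon$ in $(K')^H$ lie in the $N$-translates of $\operatorname{int}Q$. Apply Lemma 5 with a sufficiently fine triangulation. By its displacement estimate, every simplex with $c(\sigma)\neq0$ lies in an $N$-translate of $Q$. The simplices contained in $Q$ have stabiliser $H$ and belong to distinct orbits. Therefore (4) and Lemma 3 give
$$\deg(\mathrm{id}-T_\varepsilon,\operatorname{int}Q,0)=|H|\,\chi(N)=0.$$

Let $\xi$ be a nowhere vanishing extension of $(T_\varepsilon-\mathrm{id})|_{\partial Q}$ to $Q$, as in Lemma 3. Divide $\xi(z)$ by the larger of $1$ and its Minkowski gauge with respect to $\tau-z$. This divisor is continuous, because $Q$ lies in the relative interior of $\tau$, and it equals $1$ on $\partial Q$. So we may assume that $z+\xi(z)\in\tau$ for all $z\in Q$.

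Define a map on $K'\cap E_j$ by $\gamma z\mapsto\gamma(z+\xi(z))$ for $z\in Q$, and by $T_\varepsilon$ elsewhere. It is continuous and equivariant, and has no fixed point. Line segments in the translates of $\tau$ give an equivariant homotopy in $K'$ from it to the restriction of $T_\varepsilon$. By Lemma 2(b) it extends to an equivariant map $E\to K'$. This cocompact map has no fixed point in $E_j$. ∎

**Theorem 8.** *Suppose that there exists a $\Lambda$-convex space which is compact modulo $\Lambda$. Then* (1) *holds for all spaces and functions as in Theorem 6 if and only if $\Lambda$ satisfies $(*)$.*

*If $(*)$ fails, there is a counterexample in which $X$ and $Y$ are locally finite polyhedra, both compact modulo $\Lambda$, and $f,g,h$ are continuous and invariant.*

**Proof:** Sufficiency is Theorem 6. Suppose that $(*)$ fails.

Apply Lemma 4 to the given space, covered by itself, with $B$ a single orbit $\Lambda v$ in its set $D$. Compose the resulting map $p$ with the affine map $E\to\Delta(B)$ given by $(\gamma,n)\mapsto\gamma v$. This produces a cocompact map. By Lemma 5, $\chi(N(H))$ is defined for every finite $H$, and it vanishes because $(*)$ fails. Lemma 7 gives a cocompact map $T$ without fixed points, with values in a $\Lambda$-finite complex $K$.

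Choose a $\Lambda$-finite complex $K_1$ containing all segments $[z,Tz]$, $z\in K$. By Lemma 2(b), the inclusion $K\subset K_1$ extends to an equivariant continuous map $R:E\to K_1$. Choose $\varepsilon>0$ with $d(x,Tx)>2\varepsilon$ on $K_1$.

Points at distance less than $2$ have intersecting supports. Hence a single $\Lambda$-finite complex contains $\operatorname{co}(\{z\}\cup J)$ whenever $z\in K_1$, $J\in\langle K_1\rangle$ and $d(u,z)<2$ for all $u\in J$. By uniform continuity on that complex, there is $\delta\in(0,2)$ such that, for $z\in K_1$ and $J\in\langle K_1\rangle$,
$$\max_{u\in J}d(u,z)<\delta,\quad t\in\operatorname{co}J\quad\Longrightarrow\quad d(Rt,Rz)<\varepsilon,\quad d(Tt,Tz)<\varepsilon.\tag{6}$$

Put
$$X=D_2=K_1,\qquad Y=D_1=K,\qquad\Gamma_1(J)=R(\operatorname{co}J),\qquad\Gamma_2(L)=T(\operatorname{co}L).$$
Both spaces are $\Lambda$-convex, as one sees by composing $t\mapsto\sum_ut_uu$ with $R$ or $T$. Writing $r_+=\max\{r,0\}$, define
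$$f(u,y)=\bigl(1-d(u,y)/\delta\bigr)_+,\qquad h(x,v)=\min\{1,d(x,v)/\delta\},$$
$$g(x,y)=\frac{(d(y,Tx)-\varepsilon)_+}{(d(y,Tx)-\varepsilon)_++(d(x,y)-\varepsilon)_+}.$$
The denominator is positive since $d(x,Tx)>2\varepsilon$. All three functions are continuous and invariant, with values in $[0,1]$.

If $x\in\Gamma_1(J)$ and $\min_{u\in J}f(u,y)>0$, then (6) and $Ry=y$ give $d(x,y)<\varepsilon$. So $g(x,y)=1$, and (i) holds. If $y\in\Gamma_2(L)$ and $\max_{v\in L}h(x,v)<1$, then (6) gives $d(y,Tx)<\varepsilon$. So $g(x,y)=0$, and (ii) holds. The left side of (1) is $1$ and its right side is $0$. ∎

Next we give a version of Fan's theorem for Hadamard spaces, that is, complete CAT(0) spaces. Quasiconcavity and quasiconvexity refer here to geodesic convexity.

**Theorem 9.** *Let $\Lambda$ act isometrically on Hadamard spaces $X$ and $Y$, one of which is compact modulo $\Lambda$. Consider invariant functions $f\le h$ on $X\times Y$ such that $f$ is quasiconcave on $X$ and lower semicontinuous on $Y$, while $h$ is upper semicontinuous on $X$ and quasiconvex on $Y$.*

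(a) *If $\Lambda$ satisfies $(*)$, then $\inf_y\sup_xf(x,y)\le\sup_x\inf_yh(x,y)$.*

(b) *Let $X=Y$ be a Hadamard manifold, with the same action on both copies, and let $\Lambda$ be torsion-free. Then this inequality holds for all such $f,h$ if and only if $\chi(X/\Lambda)\ne0$.*

**Proof:** (a) Take $D_1=X$ and $D_2=Y$, with closed convex hulls as $\Gamma_1$ and $\Gamma_2$. The barycentre of a finitely supported probability measure commutes with isometries, depends continuously on the weights, and lies in the closed convex hull of the support [15]. So both spaces are $\Lambda$-convex.

If $x$ and $y$ lie in the convex hulls of finite sets $J$ and $L$, then
$$\min_{u\in J}f(u,y)\le f(x,y)\le h(x,y)\le\max_{v\in L}h(x,v).$$
By semicontinuity, the inequality between the outer terms persists for $x\in\Gamma_1(J)$ and $y\in\Gamma_2(L)$. Hence
$$g(x,y)=\sup\Bigl\{\min_{u\in J}f(u,y):J\in\langle X\rangle,\ x\in\Gamma_1(J)\Bigr\}$$
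satisfies (i) and (ii). Apply Theorem 6 or Remark 2.

(b) The quotient is a closed aspherical manifold, so $\chi(\Lambda)=\chi(X/\Lambda)$. If this number is nonzero, use (a). If it is zero, Hopf's theorem on vector fields gives an invariant continuous unit vector field $\xi$ on $X$. With $\varrho$ the Riemannian distance, put
$$f(x,y)=1-\varrho(x,y),\qquad h(x,y)=\varrho(\exp_x\xi(x),y).$$
The triangle inequality gives $f\le h$, and the remaining hypotheses follow from the continuity and convexity of $\varrho$. But $\inf_y\sup_xf=1$ and $\sup_x\inf_yh=0$. ∎

A closed hyperbolic manifold has nonzero Euler characteristic exactly when its dimension is even. This proves the assertion about hyperbolic space in Section 1.

We end with a compatibility theorem for invariant systems of inequalities.

**Theorem 10.** *Let $\Lambda$ satisfy $(*)$, and let $(Y,D;\Gamma)$ be $\Lambda$-convex and compact modulo $\Lambda$. Let $f:D\times Y\to\overline{\mathbb R}$ be invariant and transfer lower semicontinuous on $Y$. Suppose that $\min_{u\in J}f(u,y)\le0$ whenever $J\in\langle D\rangle$ and $y\in\Gamma(J)$. Then some $y_0\in Y$ satisfies $f(u,y_0)\le0$ for all $u\in D$.*

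**Proof:** In Theorem 6 take $X=\Delta(D)$, $D_1=D_2=D$, $\Gamma_1(J)=\Delta(J)$, $\Gamma_2=\Gamma$, and
$$g(x,y)=\min_{u\in\operatorname{supp}x}f(u,y),\qquad h(x,v)=\begin{cases}0,&x_v>0,\\+\infty,&x_v=0.\end{cases}$$
Conditions (i), (iii) and (iv) are immediate. Condition (ii) needs checking only when $L\subset\operatorname{supp}x$. In that case $g(x,y)\le\min_{v\in L}f(v,y)\le0$ for $y\in\Gamma(L)$. Hence $\inf_y\sup_uf(u,y)\le0$.

Suppose that the system has no solution. By transfer lower semicontinuity, each point of $Y$ then has a neighbourhood on which $\sup_uf(u,\cdot)$ has a positive lower bound. Finitely many of these neighbourhoods cover a compact set $C$ with $\Lambda C=Y$. By invariance, $\inf_y\sup_uf(u,y)>0$, a contradiction. ∎

The solution set in Theorem 10 is invariant, so for infinite $\Lambda$ it lies in no compact subset of $Y$. Coercivity conditions that confine the solutions to a compact set therefore cannot hold for these systems.
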